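# The detectability limit of sparse LFR networks with many communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection methods, including neural embeddings, are routinely ranked on the Lancichinetti–Fortunato–Radicchi (LFR) benchmark, yet the mixing level $\mu$ at which its communities become undetectable has remained unknown. Here we determine it for large, uniformly wired LFR networks with bounded average degree and unbiased rounding of internal degrees, assuming that most nodes lie in large communities and that every community is a vanishing fraction of the network. The communities are detectable if and only if their internal edges percolate. Almost all nodes can be classified if and only if $(1-\mu)k_{\min}\ge2$. For degree exponents $2<\tau_1\le3$ with a growing cutoff, detection is possible for every $\mu<1$, and it takes polynomial time if communities have $O(n^\gamma)$ nodes with $\gamma<1$. By contrast, the Laplacian embedding that approximates node2vec has vanishing overlap with the communities, in any dimension $o(n)$, when $k_{\min}\ge2$ and $\mu>1-1/\sqrt{k_{\min}-1}$.

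## 1 Introduction

A benchmark is most informative when we know what an ideal method would score on it. For the planted partition model (PPM) with two groups, the detectability limit provides such a reference: beyond it, no algorithm improves on chance [1, 2]. Kojaku, Radicchi, Ahn and Fortunato [3] used this limit to assess neural graph embeddings. They linearized node2vec, identified the result with the spectral embedding of the normalized Laplacian, and argued that it reaches the limit when the average degree is large. Consistency theorems for trained embeddings are also available when the degree grows with the network [4, 5].

Real networks have broad distributions of degree and community size, so practical comparisons usually rely on the LFR benchmark [6, 7]. Here the reference is missing. Fortunato and Hric [8] asked whether LFR networks have a nontrivial detectability limit, and thought it unlikely. Kojaku et al. found that methods designed to be optimal for the PPM perform poorly on LFR networks, and noted that the limit was still unknown [3]. When all tested methods fail, we therefore cannot tell whether a better one exists.

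Earlier work concerns related models. Radicchi [9] studied spectral detection of two groups with heterogeneous degrees. Gösgens and Dreveton [10] recover small and power-law-sized communities in the PPM. The closest result is due to Chin, Mossel, Sohn and Wein [11], who consider the PPM with a growing number of equal communities. They prove that recovery is impossible when the mean internal degree is below $1$, by a percolation argument, and possible when it exceeds $14$. They also give efficient algorithms under stronger conditions. These results do not cover LFR networks, which combine many unequal communities, heavy-tailed degrees and a prescribed internal degree at each node.

Here we find the exact information-theoretic limit of LFR networks with bounded average degree and many large communities. We also find the exact threshold for almost perfect recovery. The expectation of Ref. [8] turns out to be correct precisely when the second moment of the degree diverges. In that case, if communities have $O(n^\gamma)$ nodes with $\gamma<1$, a polynomial-time algorithm detects them at every mixing level without knowing their number or sizes. Finally, we show that the linearized node2vec embedding can lose its overlap with communities that this algorithm recovers almost perfectly.

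## 2 Results

### 2.1 The LFR model

Fix the mixing parameter $\mu\in(0,1)$ and put $\lambda=1-\mu$. Let $p(k)$ be a degree distribution with finite mean, positive exactly on the integers from $k_{\min}$ to $k_{\max}$, where $1\le k_{\min}<k_{\max}\le\infty$. The benchmark uses $p(k)\propto k^{-\tau_1}$. A cutoff that grows with $n$ corresponds to $k_{\max}=\infty$ and requires $\tau_1>2$.

A node of degree $k$ has internal degree $x\in\{\lfloor\lambda k\rfloor,\lceil\lambda k\rceil\}$, rounded at random so that its mean is $\lambda k$. We call $(k,x)$ its *type*. We write $p(k,x)$ for the law of the type and $\langle\cdot\rangle$ for averages under this law.

The network has $n$ nodes and $q$ communities $V_c$ of sizes $s_c\le s_{\max}$. Community $c$ has $n_c(k,x)$ nodes of type $(k,x)$. We treat these numbers as given and assume, as $n\to\infty$, that

$$
s_{\max}=o(n),\qquad q=o(n),\qquad \sum_c\sum_{k,x}k\,\big|n_c(k,x)-s_c\,p(k,x)\big|=o(n). \tag{1}
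$$

Nodes are assigned to communities and types uniformly at random with these counts. The network $G$ is then uniform among the simple graphs with the prescribed internal and external degrees, which we assume exist. Only $G$ is observed. All results below refer to this model.

Power-law community sizes with exponent $\tau_2\le2$ give $q=o(n)$ as soon as $s_{\max}\to\infty$. The last condition in (1) is then the law of large numbers for independently drawn types. It survives adjustments to $o(n)$ nodes of total degree $o(n)$, such as correcting parities or moving hubs out of communities too small for them.

As in Ref. [3], we score a detected partition $\{\hat V_a\}$ by the element-centric similarity [12],

$$
S=\frac1n\sum_{c,a}\frac{|V_c\cap\hat V_a|^2}{\max(|V_c|,|\hat V_a|)}.
$$

The correction for chance used there is $O(s_{\max}/n)$, so we omit it. Let $S_n^*$ be the supremum of $\mathbb E S$ over all estimators, with no restriction on running time.

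### 2.2 Detectability limit of LFR networks

The internal edges have branching factor

$$
\nu=\frac{\langle x(x-1)\rangle}{\langle x\rangle}\in[0,\infty].
$$

Define $\mu^*=\sup\{\mu:\nu>1\}$, with $\mu^*=0$ if the set is empty. Let $z$ be the largest solution in $[0,1]$ of $1-z=\langle x(1-z)^{x-1}\rangle/\langle x\rangle$, and set

$$
\zeta=1-\langle(1-z)^x\rangle,\qquad \kappa=\zeta-z\,\langle x(1-z)^{x-1}\rangle .
$$

These are the fractions of a community that lie in its giant component and in the 2-core of that component.

**Theorem 1.** *The optimal similarity satisfies*

$$
\kappa^2\le\liminf_{n\to\infty}S_n^*\le\limsup_{n\to\infty}S_n^*\le\zeta^2. \tag{2}
$$

*Consequently:*

*(a) $\liminf S_n^*>0$ if $\mu<\mu^*$, and $S_n^*\to0$ if $\mu\ge\mu^*$.*

*(b) $S_n^*\to1$ if and only if $(1-\mu)k_{\min}\ge2$.*

The limit is thus the Molloy–Reed criterion [13] applied to the internal degrees. If $f$ denotes the fractional part of $\lambda k$, the condition $\nu>1$ reads

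$$
\lambda^2\langle k^2\rangle+\langle f(1-f)\rangle>2\lambda\langle k\rangle. \tag{3}
$$

Since $0\le f(1-f)\le\lambda k$, we obtain

$$
\frac{\langle k\rangle}{\langle k^2\rangle}\le1-\mu^*\le\frac{2\langle k\rangle}{\langle k^2\rangle}.
$$

In particular, $\mu^*=1$ if and only if $\langle k^2\rangle=\infty$.

### 2.3 Detection in polynomial time

Suppose that a path enters a node of degree $k\ge2$ through an internal edge. A specified other edge of that node is internal with probability

$$
r_k=\frac{\mathbb E[x(x-1)\mid k]}{\lambda k(k-1)}.
$$

Random rounding has the least variance among integer variables with a given mean. Comparison with the binomial law therefore gives $r_k\le\lambda$. Also, $r_k\to\lambda$ as $k\to\infty$. Define

$$
\Phi(\beta)=\sum_{k\ge2}\frac{k(k-1)p(k)}{\langle k\rangle}\,r_k^{\beta}.
$$

This function is nonincreasing, and $\Phi(1)=\nu$.

**Theorem 2.** *Suppose that $s_{\max}=O(n^\gamma)$ with $0<\gamma<1$, and that $\Phi\big(1/(1-\gamma)\big)>1$. For every $\varepsilon>0$ there is a randomized polynomial-time algorithm, depending only on $p,\mu,\gamma,\varepsilon$, with $\liminf\mathbb E S\ge\kappa^2-\varepsilon$.*

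In two cases this covers the entire detectable phase.

- If $\langle k^2\rangle=\infty$, then $\Phi\equiv\infty$, and the theorem applies for all $\mu<1$ and $\gamma<1$. This includes the large-$n$ limit of both LFR families tested in Ref. [3], which have $\tau_1\in\{2.1,3\}$, $\tau_2=1$ and cutoffs $\sqrt{10n}$.
- If $s_{\max}=n^{o(1)}$, the theorem applies for all $\mu<\mu^*$, because $\Phi(\beta)\to\nu$ as $\beta\downarrow1$.

The algorithm first lists sets of $o(n)$ nodes, which are enlarged balls for a degree-dependent path length. A linear program then uses these sets to identify the edges of the community cores. Finally, a semidefinite embedding separates the cores from one another. The exponent $1/(1-\gamma)$ is the one proposed for the PPM with more than $\sqrt n$ communities in Ref. [11].

### 2.4 Detectability by the linearized node2vec embedding

Let $P$ be the transition matrix of the random walk on $G$. It is self-adjoint for the inner product $(f,g)=\sum_i k_if_ig_i$. Its leading eigenvectors are those of the normalized Laplacian up to degree rescaling, and they form the embedding to which Ref. [3] reduces node2vec. Let $\Pi_C$ be the orthogonal projection onto the leading $C$ of them. The overlap of this embedding with the communities is

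$$
O_C=\frac{\sum_c\|\Pi_C\mathbf 1_{V_c}\|^2}{\sum_c\|\mathbf 1_{V_c}\|^2}.
$$

**Theorem 3.** *Let $k_{\min}\ge2$ and $\rho=2\sqrt{k_{\min}-1}/k_{\min}$. If $\mu>1-1/\sqrt{k_{\min}-1}$, then $O_C\to0$ in probability for every $C=o(n)$. If $\mu<1-\rho$, there is a sequence $C=o(n)$ for which $O_C$ stays bounded away from zero with probability tending to one.*

For example, take $\tau_1=2$ and $10\le k\le50$, so that $\langle k\rangle\approx19.6$. The PPM formula $1-1/\sqrt{\langle k\rangle}$ gives $0.77$, whereas Eq. (3) gives $\mu^*\approx0.92$. Almost perfect recovery is possible exactly up to $\mu=0.8$. At $\mu=0.75$, the bound $r_k\ge(\lambda k-1)/(k-1)$ gives $\Phi(2)>1.1$. If $s_{\max}=O(\sqrt n)$, similarity arbitrarily close to $1$ is then attainable in polynomial time, while $O_C\to0$ for every $C=o(n)$.

## 3 Discussion

With many communities, detectability is governed by cycles. External edges are spread over the whole network, so they close very few independent cycles within any set of $o(n)$ nodes. Internal edges close a number proportional to the community size as soon as they percolate. Below that point, communities break into small trees whose memberships can be exchanged without changing the network.

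This gives LFR experiments an absolute reference. For the families used in Ref. [3], a collapse of $S$ to zero at a fixed $\mu<1$ as $n$ grows is a limitation of the method. On the other hand, some error is unavoidable whenever $(1-\mu)k_{\min}<2$, however good the embedding and the clustering step may be.

The results have three limitations. First, they are asymptotic and concern uniform wiring, which practical generators only approximate. They do not cover networks made of bounded-size communities or of a few macroscopic ones.

Second, we have not determined the optimal similarity between the two bounds in Eq. (2). Nor do we know whether efficient detection is possible when $\nu>1$ but the hypothesis of Theorem 2 fails. Our algorithm is polynomial but is not designed for speed.

Third, Theorem 3 concerns the linear overlap of the linearized embedding. It does not prove that trained node2vec, or every nonlinear use of the eigenvectors, must fail. It would be interesting to know whether an embedding trained on walks weighted by the $r_k$ can match Theorem 2.

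## 4 Methods

### 4.1 Local structure

Write $H$ for the graph of internal edges and $H_c$ for its restriction to $V_c$. "With high probability" is abbreviated whp, and $o(\cdot)$ for random quantities is meant in probability.

By (1), there is a sequence $\varepsilon_n\to0$ such that all but $o(n)$ nodes lie in communities with

$$
s_c\ge1/\varepsilon_n,\qquad \sum_{k,x}k\,|n_c(k,x)/s_c-p(k,x)|\le\varepsilon_n .
$$

Call these communities *regular*. All our estimates for a regular community are uniform in $c$. Thus, if a property holds whp in each regular community, Markov's inequality shows that the communities where it fails contain $o(n)$ nodes.

Degrees are uniformly integrable, both in $G$ and in regular communities. That is, a sufficiently small fraction of the nodes carries an arbitrarily small fraction of the stubs (half-edges).

A *layer* is either the set of external edges or the set of internal edges of one community. Layers are independent. After randomly numbering the stubs at each node, each layer is a uniformly random admissible pairing of its stubs. We analyze it by switching [14].

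**Lemma 1.** *Consider the external layer or that of a regular community, with $M$ stubs. Conditionally on containing a set $F$ of at most $M/4$ pairs, it contains any specified further pair with probability at most $1/(M-2|F|-o(M))$.*

*Proof.* Let the specified stubs $a,b$ belong to nodes $u,v$. In a pairing containing $F$ and $\{a,b\}$, choose another pair outside $F$, order it as $(a',b')$, and replace the two pairs by $\{a,a'\},\{b,b'\}$. The result is admissible unless $a'$ or $b'$ belongs to $u$, to $v$, to one of their neighbors or, in the external layer, to one of their communities. These are $o(M)$ nodes, carrying $o(M)$ stubs. There are therefore at least $M-2|F|-o(M)$ valid switchings, and the result of each determines the original pairing. ∎

Hence the partner of a stub is uniform on the free stubs, up to $o(1)$ in total variation. Exploring from a random node, we obtain the following *limit tree*. The root has type law $p(k,x)$. An internal edge leads to a node with type law $xp(k,x)/\langle x\rangle$, and an external edge to one with law $(k-x)p(k,x)/\langle k-x\rangle$.

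Each external step whp enters a regular community not visited before. Two nodes in a bounded neighborhood therefore share a community exactly when the path between them is internal. Exploring from two independent roots shows that neighborhood frequencies converge in probability. In the same way, each regular $H_c$ converges to the internal cluster of the root, which is infinite with probability $\zeta$.

Because $\mathbb E[x\mid k]=\lambda k$, both kinds of edge lead to degree $k$ with probability $kp(k)/\langle k\rangle$. If edge labels are ignored, the limit is thus an ordinary Galton–Watson tree. Conditionally on this unlabeled tree, a path from the root is internal with probability

$$
\lambda\prod_{v\text{ interior to the path}}r_{k_v}\le\lambda^{\text{length}}. \tag{4}
$$

### 4.2 Upper bound on the similarity

Fix $\varepsilon>0$. Choose a finite list of finite trees, with node types, that occur as the internal cluster of the root with positive probabilities summing to at least $1-\zeta-\varepsilon$. Call a node *small* if its component in $H$ is on the list. Whp each listed tree occurs at least $an$ times as a component, for some constant $a>0$.

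Reveal $H$ to the estimator. The pair consisting of the membership vector $\sigma$ and $G$ is uniform on its possible values. Given $(G,H)$, the vector $\sigma$ is therefore uniform among the assignments that have the prescribed counts, are constant on components of $H$, and differ across external edges.

Let $i$ be small, with component $T$, and let $j\notin T$. Take such an assignment with $\sigma_i=\sigma_j$. Choose another component $T'$, isomorphic to $T$ with its types, such that:

- $T'$ is not in the community of $T$ or of any neighbor of $T$;
- $T'$ has no neighbor in the community of $T$.

The first condition excludes $O(s_{\max})$ components. The second excludes $o(n)$, since a community has $o(n)$ stubs. Exchanging the memberships of $T$ and $T'$ gives another valid assignment. Any assignment arises this way at most $s_{\max}$ times, because after the exchange $T'$ lies in the community of $j$. Hence

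$$
\mathbb P(\sigma_i=\sigma_j\mid G,H)\le\frac{s_{\max}}{an-o(n)}=o(1). \tag{5}
$$

Now $nS$ is the sum of $1/\max(s_{\sigma_i},|\hat V(i)|)$ over ordered pairs $(i,j)$ that are together in both partitions, where $\hat V(i)$ is the detected group of $i$. We split these pairs into three classes.

- Pairs in different components, with at least one small node, contribute $o(n)$ in expectation. This follows from (5) and $\sum_i\sum_{j\in\hat V(i)}1/|\hat V(i)|=n$.
- Pairs in the same small component contribute $O(\sum_i1/s_{\sigma_i})=O(q)=o(n)$.
- Apart from communities containing $o(n)$ nodes, each $V_c$ has at most $(\zeta+2\varepsilon)s_c$ nodes that are not small. Pairs of such nodes contribute at most $(\zeta+2\varepsilon)^2n+o(n)$.

Letting $\varepsilon\to0$ proves the upper bound in (2).

We next deduce (a) and (b) from (2). Since $p$ charges two consecutive degrees, $x$ is not confined to $\{0,2\}$. The internal branching process is thus nondegenerate, so $z$, $\zeta$ and $\kappa$ are all positive if $\nu>1$ and all zero otherwise.

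Moreover, $\mathbb E[x(x-1)\mid k]=\psi(\lambda k)$, where $\psi$ interpolates $j(j-1)$ linearly between integers. This function is convex with $\psi(0)=0$, so $\nu$ is nondecreasing in $\lambda$. It is also either continuous in $\lambda$ or identically infinite. Hence $\nu>1$ exactly when $\mu<\mu^*$, which gives (a).

If $\lambda k_{\min}\ge2$, then $x\ge2$ always, and $z=\kappa=1$. Otherwise $x\le1$ has positive probability, and $\zeta<1$. This gives (b).

In Sections 4.3–4.6 we assume $\nu>1$.

### 4.3 The cores of the communities

Let $\Gamma_c$ be the largest component of $H_c$. We use the following result of Bollobás and Riordan [15, Theorem 2].

> Let $X$ be a degree distribution with finite mean and $\mathbb P(X\ge3)>0$, and let $\zeta$ be the survival probability of its branching process. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. If a degree sequence on $s>1/\delta_0$ nodes has counts $n_x$ with $\sum_xx|n_x/s-\mathbb P(X=x)|<\delta_0$, then with probability at least $1-2e^{-\delta_0s}$ the largest component has size within $\varepsilon s$ of $\zeta s$ and all others have size below $\varepsilon s$. This holds for the uniform simple graph and for the configuration multigraph.

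In a regular community, whp, $|\Gamma_c|=(\zeta+o(1))s_c$ and all other components have size $o(s_c)$. The next lemma is the analogue of a result of Łuczak and McDiarmid [16].

**Lemma 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that, whp in a regular community, every division of $\Gamma_c$ into two parts of size at least $\varepsilon s_c$ cuts at least $\delta s_c$ edges.*

*Proof.* Write $s=s_c$ and first consider the configuration multigraph, with $M=\Theta(s)$ stubs. If the conclusion fails, deleting fewer than $\delta s$ edges leaves no component larger than $(\zeta-\varepsilon/2)s$.

Fix a set of at most $2\delta s$ stubs and condition on their being paired among themselves. The remaining stubs form a configuration model, to which the quoted theorem applies if $\delta$ is small. The number of such sets is $e^{h(\delta)s}$, where $h(\delta)\to0$ as $\delta\to0$. A union bound makes the failure probability exponentially small in $s$.

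It remains to recall from [15] why the multigraph is simple with probability $e^{-o(s)}$. Let $N_j$ count the pairings with $j$ defects, meaning loops and surplus parallel edges. Switching a defective pair as in Lemma 1 removes one or two defects. Hence $j(M/2)N_j\le M^2(N_{j-1}+N_{j-2})$, and by induction $N_j\le N_0(4M)^j/j!$. The expected number of defects among nodes of bounded degree is $O(1)$. By uniform integrability, most pairings thus have $o(M)$ defects, and so $\sum_jN_j\le e^{o(M)}N_0$. ∎

For regular $c$, let $K_c$ be the 2-core of $\Gamma_c$, and let $K$ be the union of these graphs. Write $d_v$ for the degree of $v$ in $K$, and call $v$ a *branch node* if $d_v\ge3$. A *chain* is a path in $K$ that starts at a branch node and whose interior nodes have $d_v=2$.

**Lemma 3.** *The following hold whp.*

*(i) In a regular community, $|K_c|=(\kappa+o(1))s_c$.*

*(ii) Only $o(n)$ edges outside $K$ lie on cycles of $H$.*

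*(iii) For every $\varepsilon>0$ there is $R$ such that all but $\varepsilon n$ edges of $K$ lie on chains of length at most $R$.*

*Proof.* The finite internal clusters of the limit tree have total probability $1-\zeta$, while $|\Gamma_c|=(\zeta+o(1))s_c$. For large $R$, all but $\varepsilon s_c$ nodes outside $\Gamma_c$ thus lie in tree components with fewer than $R$ nodes. With uniform integrability, this proves (ii).

The graph $\Gamma_c\setminus K_c$ consists of trees, each attached to $K_c$ by one edge. (If $K_c$ is empty, it is a single tree.) We claim that, for small $\varepsilon$ and large $R$, the trees with at least $R$ nodes contain at most $3\varepsilon s_c$ nodes in total. Otherwise we could assemble a set of between $\varepsilon s_c$ and $3\varepsilon s_c$ nodes, either from whole such trees or from subtrees below a single node. Its boundary would have at most $s_c/R+o(s_c)$ edges, contradicting Lemma 2.

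Call an internal edge *$R$-deep* if an internal path of length $R$ avoiding it starts at each of its endpoints. Every edge of $K$ with a tree-like neighborhood is $R$-deep. An $R$-deep edge outside $K$ belongs to a large component other than $\Gamma_c$, or touches a large hanging tree. Both possibilities have just been bounded.

Thus membership in $K_c$ agrees with a local property, up to a fraction of edges that vanishes as $R\to\infty$. It follows that $K_c$ converges locally to the union of the doubly infinite internal paths in the limit tree. The root lies on such a path exactly when it has two infinite internal branches. This has probability $\kappa$, proving (i). Since $\nu>1$, every infinite branch almost surely splits into two infinite branches at finite depth, proving (iii). ∎

### 4.4 From candidate sets to core edges

Call a family $\mathcal U$ of node sets a *candidate family* if its members have size at most some deterministic $u_n=o(n)$ and

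$$
\sum_c\min_{U\in\mathcal U}|K_c\setminus U|=o(n).
$$

It may depend on $G$. The family of all sets of size at most $s_{\max}$ is an example. We show that any candidate family suffices to find $K$.

**Lemma 4.** *Fix $L$ and $\varepsilon>0$. Whp, every set $A$ of at most $u_n$ nodes, all of degree at most $L$, spans at most $b(A)+\varepsilon|A|$ external edges. Here $b(A)$ is the number of components of $H[A]$.*

*Proof.* Condition on $H$. There are at most $\binom nb2^{La}$ such sets with $a$ nodes and $b$ components: choose a root in each component, then explore, recording for each internal stub whether it leads into $A$.

Let $j=\lfloor b+\varepsilon a\rfloor+1$. We may assume $j\le La$. There are at most $2^{La}(La)^j$ ways to specify $j$ pairs of external stubs in $A$. By Lemma 1, each choice occurs with probability at most $(3/M)^j$, where $M=\Theta(n)$. Since $\binom nb\le(n/a)^be^a$, the probability of a violation for given $a,b$ is at most

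$$
C_0^a(a/n)^{j-b}\le\big(C_0(u_n/n)^\varepsilon\big)^a
$$

for a constant $C_0$. The sum over $1\le b\le a\le u_n$ tends to zero. ∎

We combine the linear programs for uniform labeling [17] and densest subgraph [18]. Take variables $y_{U,v}\ge0$, equal to zero unless $v\in U$, and put

$$
w_v=\sum_{U\in\mathcal U}y_{U,v},\qquad w_{uv}=\sum_{U\in\mathcal U}\min(y_{U,u},y_{U,v}).
$$

For a parameter $\delta>0$, solve

$$
\text{maximize }\ \sum_{e\in G}w_e-(1+\delta)\sum_vw_v\quad\text{subject to } w_v\le1\text{ for all }v. \tag{6}
$$

This is a linear program of size polynomial in $n$ and $|\mathcal U|$.

**Lemma 5.** *Let $\mathcal U$ be a candidate family. For every $\varepsilon'>0$ there is $\delta>0$ such that, whp, every optimum of (6) satisfies $\sum_{e\in G}|w_e-\mathbf 1_{e\in K}|\le\varepsilon'n$.*

*Proof.* Write $e(\cdot)$ for the number of edges. Let $\int$ denote summation over $U$ and integration over $t\in(0,1)$ of a function of the level set $A=\{v:y_{U,v}>t\}$. Then $\int\mathbf 1_{v\in A}=w_v$ and $\int\mathbf 1_{e\subseteq A}=w_e$, and both are at most $1$.

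*Upper bound.* Let $\operatorname{cyc}$ denote the cycle rank, which is edges minus nodes plus components. Apply Lemma 4 to the nodes of $A$ with degree at most $L$. It shows that $e(G[A])-|A|$ is at most $\operatorname{cyc}H[A]+\varepsilon|A|$, plus the number of edges in $A$ that touch a node of degree above $L$. Integrate, let $\varepsilon\to0$ and $L\to\infty$, and use Lemma 3(ii). This gives

$$
\sum_ew_e-\sum_vw_v\le\int\operatorname{cyc}K[A]+o(n).
$$

For a component $T$ of $K[A]$, let $\partial T$ be the set of edges of $K$ leaving it. Then

$$
\operatorname{cyc}T=\sum_{v\in T}\frac{d_v-2}2+1-\frac{|\partial T|}2 .
$$

If $T$ is a tree without branch nodes, then $|\partial T|=2$. If it is a tree with a branch node, then $|\partial T|\ge3$, so $1-|\partial T|/2\le-|\partial T|/6$.

The integrated number of components that are not trees is $o(n)$. Indeed, those with at least $R$ nodes contribute at most $n/R$. Each of the others contains one of the $o(n)$ nodes on cycles shorter than $R$.

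Define

$$
Q_1=\sum_{v\in K}(1-w_v)\frac{d_v-2}2,\qquad Q_2=\int\sum_{T\text{ with a branch node}}|\partial T| .
$$

Since $\sum_{v\in K}(d_v-2)/2=e(K)-|K|$, we have shown that

$$
\sum_ew_e-\sum_vw_v\le e(K)-|K|-Q_1-Q_2/6+o(n). \tag{7}
$$

*Comparison with the cores.* For each $c$, choose a set $U$ minimizing $|K_c\setminus U|$ and put $y_{U,v}=1$ on $K_c\cap U$. This feasible point has value at least $e(K)-(1+\delta)|K|-o(n)$. By (7), an optimum therefore satisfies

$$
Q_1+Q_2/6+\delta\Big(\sum_vw_v-|K|\Big)\le o(n).
$$

Hence $Q_1+Q_2/6\le\delta n+o(n)$ and $\sum_vw_v\le|K|+o(n)$. Substituting the latter in (7) gives

$$
\sum_ew_e\le e(K)+o(n). \tag{8}
$$

*Core edges are retained.* From each branch node $v$, follow each of its $d_v$ chains for $R$ edges or until the next branch node. Suppose that $v\in A$ but such a chain is not contained in $A$. Its first edge leaving $A$ is then counted in $Q_2$, and that edge determines the chain. Since $d_v\le3(d_v-2)$, the sum of $1-w_e$ over all these chains is at most

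$$
R\sum_{v\text{ branch}}d_v(1-w_v)+RQ_2\le6R(Q_1+Q_2/6)\le6R\delta n+o(n).
$$

By Lemma 3(iii), we can choose $R$ and then $\delta$ so that $\sum_{e\in K}(1-w_e)\le\varepsilon'n/3$. By (8), $\sum_{e\notin K}w_e\le\varepsilon'n/3+o(n)$. ∎

### 4.5 From core edges to communities

Community sizes may span many scales, so we extract groups in increasing order of scale. We use a semidefinite relaxation of small-set expansion in the style of Refs. [19, 20].

Fix $\eta\in(0,1)$ and $\xi>0$. Let $W$ initially contain all nodes, and start with $t=1$. Over vectors $(u_i)_{i\in W}$, with $a_i=|u_i|^2$, minimize

$$
\sum_{ij\in G[W]}w_{ij}\big(|u_i-u_j|^2+|a_i-a_j|\big) \tag{9}
$$

subject to

$$
\sum_ia_i=1,\qquad u_i\cdot u_j\ge0,\qquad \sum_ju_i\cdot u_j\le t\,a_i .
$$

This is a semidefinite program, and as usual we suppress its exponentially small numerical error. If the minimum exceeds $\xi$, increase $t$ by one and solve again.

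Otherwise, let $Y_{ij}$ be the cosine of the angle between $u_i$ and $u_j$, and consider the sets $A_h=\{i:h\le a_i<(1+\eta)h\}$ for $h>0$. Define the *loss* of a set $A$ as the weight of the edges from $A$ to $W\setminus A$, plus $\sum_{ij\in G[A]}w_{ij}(1-Y_{ij})$.

Exactly one of $i,j$ lies in $A_h$ for a set of $h$ of measure at most $2|a_i-a_j|$. Both lie in it for measure at most $|u_i||u_j|$, and $|u_i||u_j|(1-Y_{ij})\le|u_i-u_j|^2$. The integral of the loss of $A_h$ is thus at most $2\xi$, while $\int|A_h|\,dh=\eta/(1+\eta)$. So some nonempty $A_h$ has loss at most $(4\xi/\eta)|A_h|$, and there are only $O(n)$ sets to try. Record the entries $Y_{ij}$ within this set, remove it from $W$, and solve again with the same $t$. The recorded rows have sums at most $(1+\eta)t$.

A nonempty set $B\subseteq W$ with $|B|\le t$ gives a feasible point of (9), by placing a common vector on $B$ and zero elsewhere. Its value is $2w(B,W\setminus B)/|B|$. Taking $B=W$ shows that $W$ is exhausted by $t=n$.

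Set $Y_{ij}=0$ between different removed sets. The final matrix $Y$ is a Gram matrix of unit vectors with nonnegative entries. With $w$ as in Lemma 5, it has two properties.

**Rows are not too large.** When the algorithm leaves the value $t=|K_c|$, the set $B=K_c\cap W$ satisfies $\xi|B|\le2w(B,W\setminus B)$. None of the edges on the right belongs to $K$, and each is counted for at most two communities. Thus all but $4\varepsilon'n/\xi$ nodes of $K$ satisfy

$$
\sum_jY_{ij}\le(1+\eta)|K_c|\qquad(i\in K_c). \tag{10}
$$

**Each core is nearly a single point.** Summing the losses gives

$$
\sum_{e\in K}(1-Y_e)\le(4\xi/\eta+\varepsilon')n. \tag{11}
$$

Any cut of $K_c$ extends to $\Gamma_c$ without cutting more edges, by placing each hanging tree on the side where it is attached. Lemma 2 therefore gives $\delta_\eta>0$ such that, whp, every $A\subseteq K_c$ satisfies

$$
\min(|A|,|K_c\setminus A|)\le\eta s_c+|\partial A|/\delta_\eta .
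$$

A random hyperplane separates $i$ from $j$ with probability $\arccos(Y_{ij})/\pi$ [21]. This lies between $(1-Y_{ij})/\pi$ and $\sqrt{1-Y_{ij}}$. Averaging over hyperplane cuts yields

$$
\frac1{s_c}\sum_{i,j\in K_c}(1-Y_{ij})\le2\pi\Big(\eta s_c+\frac1{\delta_\eta}\sum_{e\in K_c}\sqrt{1-Y_e}\Big).
$$

Given $\eta$, choose $\xi$ small, and then $\varepsilon'\le\eta\xi$. By (11) and the Cauchy–Schwarz inequality, whp

$$
\sum_c\frac1{s_c}\sum_{i,j\in K_c}(1-Y_{ij})\le7\eta n. \tag{12}
$$

**Rounding.** Let $N(i)=\{j:Y_{ij}>1/2\}$. For $i\in K_c$, put $\Delta_i=\min(1,|N(i)\triangle K_c|/|K_c|)$. If (10) holds, then

$$
|N(i)\triangle K_c|\le4\sum_{j\in K_c}(1-Y_{ij})+2\eta|K_c|.
$$

By (12) and Lemma 3(i), whp $\sum_{i\in K}\Delta_i=O(\eta n/\kappa)$.

We finish with min-hashing [22]. Order the nodes at random, label each $i$ by the first element of $N(i)$, and output the partition by labels.

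Let $m_c$ be the first element of $K_c$, and let $\hat V_c$ be the group labeled $m_c$. A node $i\in K_c$ misses $\hat V_c$ with probability at most $\Delta_i$. By the symmetry of $Y$, we have $\hat V_c\subseteq N(m_c)$, and $m_c$ is uniform on $K_c$. Both $|K_c\setminus\hat V_c|$ and $\min(|K_c|,|\hat V_c\setminus K_c|)$ therefore have expectation at most $\sum_{i\in K_c}\Delta_i$. Moreover,

$$
\frac{|V_c\cap\hat V_c|^2}{\max(s_c,|\hat V_c|)}\ge\frac{|K_c|^2}{s_c}-2|K_c\setminus\hat V_c|-\min(|K_c|,|\hat V_c\setminus K_c|).
$$

Summing over $c$ gives

$$
\liminf\mathbb E S\ge\kappa^2-O(\eta/\kappa). \tag{13}
$$

Take $\mathcal U$ to be all sets of size at most $s_{\max}$ and let $\eta\to0$. This proves the lower bound in (2) and completes the proof of Theorem 1. ∎

### 4.6 Finding candidate sets in polynomial time

By (13), Theorem 2 follows once we construct a candidate family in polynomial time. We look for balls that cover a community before they cover the network. This comparison of growth exponents is related to the log-density method of Ref. [23].

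Let $\Phi_L$ be the sum defining $\Phi$, restricted to $k\le L$. Choose $L$ with $\Phi_L(1/(1-\gamma))>1$. The function $\Phi_L$ decreases continuously to zero, so $\Phi_L(\alpha)=1$ for some $\alpha>1/(1-\gamma)$. Since $\gamma\alpha<\alpha-1$, we can fix $\beta>\alpha$ and $0<\theta<\alpha-1$ such that

$$
\Phi_L(\beta)<1<\Phi_L(1+\theta),\qquad\gamma\beta<\theta. \tag{14}
$$

A node of degree $k$ is *usable* if $2\le k\le L$ and $r_k>0$. Its *cost* is $\log(1/r_k)$. Paths in this section visit only usable nodes. The cost of a path is the total cost of its nodes other than the first.

**Lemma 6.** *There is $\delta>0$ such that the following holds whp in a regular community. For every $Z\subseteq V_c$ with $|Z|\le\delta s_c$, some node reaches at least $\delta s_c$ nodes by internal paths that avoid $Z$ and cost at most $\theta^{-1}\log s_c$.*

*Proof.* In the limit tree, start from an internal stub and follow internal edges through $\ell$ successive usable nodes, in all possible ways. Call the remaining internal stubs at the last nodes *exits*. The cost of an exit is the total cost of those $\ell$ nodes. Then

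$$
\mathbb E\sum_{\text{exits}}e^{-\theta\,\text{cost}}=\Big(\sum_{2\le k\le L}\sum_x\frac{x(x-1)p(k,x)}{\langle x\rangle}r_k^\theta\Big)^\ell=\Phi_L(1+\theta)^\ell .
$$

This grows exponentially in $\ell$, while the costs occupy only $O(\ell)$ unit intervals. We can therefore fix $\ell$ and an integer $t_0\ge1$ such that the expected number of exits of cost at most $t_0$ is at least $5g$, where $g=\lceil e^{\theta t_0}\rceil\ge2$.

Fix $Z$ and write $s=s_c$. A *probe* performs this exploration in $H_c$ from an unpaired stub. It aborts as soon as it meets $Z$ or a previously seen node. Its *score* is the number of exits of cost at most $t_0$, or $-1$ if it aborts. A probe sees a bounded number of nodes. Besides its starting stub, it uses up at most one stub of a node seen before it began, and only when it aborts.

Suppose that $Z$ and the seen nodes together number at most $\delta_1s$, for a small constant $\delta_1$. By Lemma 1 and uniform integrability, the conditional law of the score is close in total variation to its law in the limit tree. It therefore dominates a fixed bounded variable $\Xi$ with $\mathbb E\Xi\ge4g$. Couple the successive scores with independent copies of $\Xi$ lying below them.

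An *attempt* starts at an unseen usable node outside $Z$ with at least two internal stubs. Such nodes exist if $\delta_1$ is small. Two of its stubs form generation $0$. Given generation $j$, which has $2g^j$ stubs, probe $g^j$ of them. This is possible because each probe uses up at most two. If the corresponding copies of $\Xi$ sum to less than $2g^{j+1}$, declare failure and start a new attempt. Otherwise at least $2g^{j+1}$ of the scored exits remain unpaired, and we take that many as generation $j+1$.

The lengths and outcomes of attempts depend only on the copies of $\Xi$, so they are independent and identically distributed. By Hoeffding's inequality, generation $j$ fails with conditional probability at most $e^{-ag^j}$, for a constant $a>0$. An attempt thus has positive probability of never failing, and the number $T$ of probes in a failed attempt has an exponential tail. For small $a'>0$, it follows that

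$$
\varphi=\mathbb E\big[e^{a'T}\mathbf 1_{\text{failure}}\big]<1.
$$

Run $N=\lfloor\delta_2s\rfloor$ probes, with $\delta_2$ so small that at most $\delta_1s/2$ nodes are seen and $gN\le s$. The initial run of failed attempts uses $N/2$ or more probes with probability at most $e^{-a'N/2}/(1-\varphi)$.

Outside this event, one attempt makes at least $N/2$ probes. Its last formed generation $j$ satisfies $2g^j\ge N/2$ and $g^j\le gN\le s$. The stubs of that generation lie on at least $N/(2L)$ nodes, each reached at cost at most $jt_0\le\theta^{-1}\log s$.

The failure probability is exponentially small in $s$, uniformly over $|Z|\le\delta_1s/2$. For small $\delta$, a union bound over all $Z$ with $|Z|\le\delta s$ finishes the proof. ∎

To bound the size of balls in $G$, we remove the nodes around which paths multiply too quickly. On directed edges between usable nodes, define the weighted non-backtracking operator

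$$
(Bf)(u,v)=\sum_{\substack{v'\sim v,\ v'\ne u\\ v'\text{ usable}}}r_{k_{v'}}^\beta\,f(v,v').
$$

Call $v$ *$R$-hot* if $(B^R\mathbf 1)(u,v)>1/2$ for some $u$. In the limit tree, the expected sum of $e^{-\beta\,\text{cost}}$ over paths of length $R$ from a usable root is at most $L\Phi_L(\beta)^R$. The fraction of $R$-hot nodes is therefore at most $2L\Phi_L(\beta)^R+o(1)$. By (14), this is arbitrarily small for large fixed $R$.

Let $F=\sum_{j<R}B^j\mathbf 1$, so that $F\le L^R$. On edges whose head is not hot,

$$
BF=F-\mathbf 1+B^R\mathbf 1\le F-\tfrac12\mathbf 1 .
$$

Let $B_0$ be the restriction of $B$ to edges without hot endpoints. Iterating the inequality gives $\sum_{j\ge0}B_0^j\mathbf 1\le2F$. The sum of $e^{-\beta\,\text{cost}}$ over all paths from a given node that avoid hot nodes is thus at most $1+2L^{R+1}$. In any graph, such paths of cost at most $t$ consequently reach at most

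$$
(1+2L^{R+1})\,e^{\beta t} \tag{15}
$$

nodes.

We can now define $\mathcal U$. For every integer $1\le R\le\log\log n$ and every usable node $v$ that is not $R$-hot, form one set as follows.

1. Use Dijkstra's algorithm to collect the nodes reached from $v$ by paths that avoid $R$-hot nodes and cost at most $\theta^{-1}(\gamma\log n+\log\log n)$.
2. Repeat $\lceil\log\log n\rceil$ times: add all neighbors of those collected nodes whose degree is at most $\log n$.

By (14) and (15), each set has size at most $n^{\gamma\beta/\theta+o(1)}=o(n)$.

To check coverage, fix $0<\varepsilon<\delta$, with $\delta$ from Lemma 6. Choose a constant $R$ so that whp at most $\varepsilon\delta n$ nodes are hot. The communities with more than $\delta s_c$ hot nodes then contain at most $\varepsilon n$ nodes.

In the other regular communities, apply Lemma 6 with $Z$ the set of hot nodes. This is allowed because the lemma holds for all $Z$ simultaneously. Some set from step 1 contains a connected subset of $H_c$ with at least $\delta s_c$ nodes, and this subset must lie in $\Gamma_c$.

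As long as more than $\varepsilon s_c$ nodes of $\Gamma_c$ are missing, Lemma 2 provides $\Omega(s_c)$ edges from collected nodes of $\Gamma_c$ to missing ones. Only $o(s_c)$ of these touch nodes of degree above $\log n$. By uniform integrability, the rest lead to $\Omega(s_c)$ distinct new nodes. A bounded number of rounds of step 2 therefore leaves at most $\varepsilon s_c$ nodes of $\Gamma_c$ uncovered.

Hence $\sum_c\min_U|K_c\setminus U|\le2\varepsilon n+o(n)$. Since $\varepsilon$ is arbitrary, $\mathcal U$ is a candidate family. This proves Theorem 2. ∎

### 4.7 Overlap of the linearized node2vec embedding

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $P$. Let $P_0$ be the transition operator of the infinite $k_{\min}$-regular tree with root $o$. Its spectrum is $[-\rho,\rho]$, and its spectral measure has no atoms [24].

Rare regions of low degree supply many large eigenvalues of $P$, a mechanism related to the localization studied in Ref. [25]. Given $\varepsilon>0$, choose a finitely supported function on the regular tree with Rayleigh quotient at least $\rho-\varepsilon$. With positive probability, the limit tree is $k_{\min}$-regular to any prescribed depth. Whp, $G$ therefore supports $\Omega(n)$ copies of this function on disjoint, nonadjacent sets. By the min–max principle,

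$$
\omega_C\ge\rho-o(1)\quad\text{whenever }C=o(n). \tag{16}
$$

The quantity

$$
J_t=\frac{\sum_c(\mathbf 1_{V_c},P^t\mathbf 1_{V_c})}{\sum_c\|\mathbf 1_{V_c}\|^2}
$$

is the probability that a stationary walk is in the same community at times $0$ and $t$. By Section 4.1, it converges to the probability that the path from the root to the walker is internal in the limit tree, with the root biased by degree. By (4), this is at most $\mathbb E\lambda^{\Lambda_t}$, where $\Lambda_t$ is the walker's distance from the root.

Each step moves toward the root with probability at most $1/k_{\min}$. The distance $\Lambda_t$ thus stochastically dominates its counterpart on the regular tree. With $f(v)=\lambda^{\operatorname{dist}(o,v)}$, we obtain

$$
J_{2t}\le(P_0^{2t}f)(o)+o(1)
$$

for each fixed $t$.

If $\lambda^2(k_{\min}-1)<1$, then $f$ is square summable. The spectral theorem and the absence of atoms at $\pm\rho$ give $\rho^{-2t}(P_0^{2t}f)(o)\to0$ as $t\to\infty$. On the other hand, $\omega_C^{2t}O_C\le J_{2t}$ whp. Using (16), and letting first $n$ and then $t$ tend to infinity, we conclude that $O_C\to0$.

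For the second assertion, the same domination bounds return probabilities and gives $n^{-1}\operatorname{tr}P^{2t}\le\rho^{2t}+o(1)$. For each $\varepsilon>0$, only $o(n)$ eigenvalues thus exceed $\rho+\varepsilon$. Some sequence $C=o(n)$ therefore has $\omega_{C+1}\le\rho+o(1)$. Since $J_1\to\lambda$ and $J_1\le O_C+(1-O_C)\omega_{C+1}$, the assumption $\lambda>\rho$ gives

$$
O_C\ge\frac{\lambda-\rho}{1-\rho}-o(1).
$$

This proves Theorem 3. ∎
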